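# SENSITIVITY OF THE OPTIMAL TRAVELING SALESMAN TOUR TO RANDOM ERRORS IN THE MEAN-FIELD MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge tolerances describe how an optimal tour reacts when one weight changes. We determine how it reacts when all weights change. The setting is the complete graph with independent uniform weights. These receive independent, identically distributed symmetric errors and are reflected back into their range. First the number of vertices tends to infinity, and then the errors tend to zero.

For every such error law, the proportion of tour edges replaced is given, with its exact leading constant, by one nonlinear equation on the real line. Errors of scale $\sigma$ and finite variance replace a proportion asymptotic to $C\sigma^{2/3}$. The same exponent holds for lognormal relative errors. Redrawing each weight with probability $\theta$ replaces a proportion asymptotic to $C'\theta^{1/2}$.

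## 1. Introduction

Sensitivity analysis asks how far an optimal solution can be trusted when the data are inexact. For the traveling salesman problem, Libura [11] studied *edge tolerances*, the largest changes of a single weight under which a tour stays optimal. He bounded them using tree relaxations and vertex penalties. Inexact data, however, usually contain an error in every weight. A large tour will then almost certainly change, and the question is how much of it survives.

This paper answers the question for the standard random model, the complete graph with independent weights. Let $\delta$ be the limiting proportion of tour edges replaced when each weight receives an independent copy of a symmetric error $\xi$, with reflection at the ends of the range. The unit is chosen so that tour edges have weights of order one. We show that for small errors $\delta$ has the order of the root $r$ of
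$$r^3=\mathbf E\min\{\xi^2,\ r|\xi|,\ r\},$$
and we find its exact asymptotics. In particular, Gaussian errors of size $\sigma$ push a proportion $O(\sigma)$ of the tour edges beyond their tolerances, but they replace a proportion of order $\sigma^{2/3}$.

The optimal value in this model was predicted by Krauth and Mézard [10] and established by Wästlund [12], using work of Frieze [8]. The closest results on sensitivity known to us are the following. Aldous [1] proved that nearly optimal random assignments are close to the optimal one. Chatterjee and Ray [7] proved qualitative stability of many random optimization problems when a small block of the input is redrawn. Neither result gives a rate. Aldous and Percus [4] considered a penalty placed on exactly the edges of the optimal tour, and predicted from numerical evidence that changing a proportion $\delta$ of it costs order $\delta^3$. The exponent $2/3$ is consistent with that prediction, which we do not use.

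Our passage to an infinite tree adapts the argument of [1]. Comparing two copies of the tree recursion is the method of [2, 6], where both copies have the same weights. The new ingredients are an exact balance identity for copies with different weights and its asymptotic solution.

Section 2 fixes the notation and states the main theorem. Section 3 derives the balance identity and describes the two optimal tours on an infinite tree. Section 4 proves the main theorem. Section 5 treats particular error laws and relative errors.

## 2. Notation and preliminary results

Let the edges of $K_n$ have independent weights $c(e)$, uniform on $[0,n]$. Let $\xi$ be a symmetric random variable with values in $[-\infty,\infty]$. It is not almost surely zero, and its law does not depend on $n$. Each edge receives an independent copy $\xi(e)$.

The perturbed weight $c'(e)$ is $c(e)+\xi(e)$, reflected into $[0,n]$. If $|\xi(e)|=\infty$, then $c'(e)$ is drawn afresh. Equivalently, $c(e)$ and $c'(e)$ are the distances from the origin of a uniform point on a circle of length $2n$, before and after a rotation by $\xi(e)$. Hence the pair is exchangeable.

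Denote by $H$ and $H'$ the optimal tours for $c$ and $c'$, and put
$$T(s)=\mathbf P(\xi>s),\qquad \varepsilon=\mathbf E\min\{|\xi|,1\}=2\int_0^1T(s)\,ds .$$
We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Integrals without limits are over $\mathbf R$.

**Proposition 1.** The expected number of edges of $H$ whose perturbed weight lies outside their tolerance interval is at most $5\varepsilon n/4$.

**Proof.** There is a threshold $\tau$, depending only on the other weights, such that $e\in H$ if and only if $c(e)<\tau$. The tolerance interval of a tour edge is $(-\infty,\tau]$. Only $0<\tau<n$ contributes. Given such a $\tau$, the circle description yields
$$\mathbf P(c(e)<\tau<c'(e))\le \frac{\mathbf E\min\{|\xi|,2\tau\}}{2n}\le\frac{\varepsilon}{2n}+\varepsilon\,\mathbf P(c(e)<\tau).$$
Sum over all edges and use $|H|=n$. □

We need the functions of Krauth and Mézard [10]. For $x>0$ define $\bar x>0$ by
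$$(2+x)e^{-x}+(2+\bar x)e^{-\bar x}=2 .$$
Let $S$ solve $S'=(1+\bar S)e^{-\bar S}$, with $S(0)$ the fixed point of $x\mapsto\bar x$. Differentiating the defining relation shows that $\overline{S(-t)}$ solves the same initial value problem, so $S(-t)=\overline{S(t)}$. Put
$$f=(1+S)e^{-S},\qquad q=Se^{-S},\qquad h(t)=S'(t)=f(-t),\qquad \rho=-f'=qh .$$

The function $S$ grows linearly at $+\infty$. Therefore $f$ decays exponentially at $+\infty$, both $S$ and $h$ do so at $-\infty$, and $q$ and $\rho$ do so at both ends. Since $0<\rho\le f\le1$, the functions $h$ and $\log f$ are 1-Lipschitz. The derivatives $q'$ and $h''$ are bounded.

Let $X,Z$ be independent with density $\rho$. Then $S(t)=\mathbf E(t+X)^+$, and
$$\mathbf E(X+Z)^+=\int fh=2,\qquad \tfrac12\mathbf E\big((X+Z)^+\big)^2=\int Sf=\int_0^\infty\bar x\,dx=:2L. \tag{1}$$

We use the following theorem of Wästlund [12]. *Suppose the weights are $n$ times independent copies of a nonnegative variable whose distribution function is asymptotic to $t$ as $t\downarrow0$. Then the optimal tour weight, divided by $n$, converges in probability to $L\approx2.0415$.*

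Define
$$\beta=\mathbf P(X+Z>0)=\int\rho h,\qquad \kappa=\tfrac12\int fh^3,\qquad K=\frac{\kappa}{2\beta},\qquad \omega(s)=\frac{\mathbf P(X+Z>s/2)}{\beta}.$$
The *effective error* $\zeta$ is the symmetric variable with $\mathbf P(\zeta>s)=T(s)\omega(s)$ for $s\ge0$. Since $\omega$ decays exponentially, $\mathbf E|\zeta|\lesssim\varepsilon$. For $s\ge 0$ put $\psi(s)=\mathbf E(\zeta-s)^+=\int_s^\infty T\omega$.

For a symmetric integrable variable $D$ with an independent copy $D'$, write
$$y_D(x)=\mathbf E|D-x|,\qquad \langle D\rangle=\mathbf E|D-D'|=\tfrac12\int\big(1-y_D'(x)^2\big)\,dx .$$
Then $y_D(0)\le\langle D\rangle\le2y_D(0)$, and
$$\mathbf E\,y_D(x+\zeta)-y_D(x)=2\,\mathbf E\,\psi(|D-x|). \tag{2}$$
Since $\mathbf E\,y_{D_1}(D_2)=\mathbf E\,y_{D_2}(D_1)$, we also have
$$|\langle D_1\rangle-\langle D_2\rangle|\le2\sup|y_{D_1}-y_{D_2}|. \tag{3}$$

The equation which governs the sensitivity of the tour is
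$$\mathbf E\,y(x+\zeta)-y(x)=K\big(y(x)^2-x^2\big),\qquad x\in\mathbf R. \tag{4}$$

**Proposition 2.** Among continuous functions for which $y-|x|$ is nonnegative and bounded, (4) has exactly one solution $y$. It equals $y_{D_\xi}$ for a symmetric integrable variable $D_\xi$, and $y^2\le x^2+\mathbf E|\zeta|/K$. If another function $y_1$ of this class satisfies (4) with an additive error $\Delta(x)$, then
$$\sup|y_1-y|\le\sup_x\frac{|\Delta(x)|}{K(y_1(x)+y(x))}. \tag{5}$$

**Proof.** Start with $y^{(0)}=|x|$ and put
$$z_j(x)=\mathbf E\,y^{(j)}(x+\zeta),\qquad v_j=x^2+\frac{z_j}K+\frac1{4K^2},\qquad y^{(j+1)}=\sqrt{v_j}-\frac1{2K}.$$
Thus $y^{(j+1)}$ is the nonnegative root of $K(y^2-x^2)+y=z_j$. The iteration is monotone and $z_0\ge|x|$, so the sequence increases.

Suppose $y^{(j)}$ is even, convex and 1-Lipschitz. Then $v_j''\ge2$ in the sense of distributions, and $(v_j')^2\le(2|x|+1/K)^2\le4v_j$. Hence $y^{(j+1)}$ has the same three properties. Moreover $z_j\le y^{(j+1)}+\mathbf E|\zeta|$, which gives $(y^{(j+1)})^2\le x^2+\mathbf E|\zeta|/K$.

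The limit $y$ solves (4), is even and convex, and satisfies $y-|x|\to0$ at infinity. So $y=y_{D_\xi}$, where $D_\xi$ has law $y''/2$. Also $y\ge y(0)>0$.

For (5), put $w=y_1-y$ and $k=K(y_1+y)$. Then $(1+k)|w|\le\sup|w|+|\Delta|$. As $\inf k>0$, this is impossible if $\sup|w|$ exceeds the right side of (5). Uniqueness follows. □

Let $\Phi(r)=\mathbf E\min\{\xi^2,r|\xi|,r\}$. Since $\Phi(r)/r$ is continuous, positive and nonincreasing, the equation $r^3=\Phi(r)$ has a unique positive root $r(\xi)$. The following theorem is proved in sections 3 and 4.

**Theorem 1.** For every error law as above, $|H\setminus H'|/n$ converges in probability to a constant $\delta(\xi)$. As $\varepsilon\to0$, uniformly over these laws,
$$\delta(\xi)=(1+o(1))\,\frac\beta8\int\big(1-y'(x)^2\big)\,dx, \tag{6}$$
where $y$ is the solution of (4). For $\varepsilon$ below an absolute constant,
$$\delta(\xi)\asymp r(\xi)\qquad\text{and}\qquad\varepsilon^{2/3}\lesssim\delta(\xi)\lesssim\varepsilon^{1/2}. \tag{7}$$

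## 3. Optimal tours on the infinite tree

Call a measure $\nu$ on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ *admissible* if it is symmetric and its marginals on $[0,\infty)$ are Lebesgue measure. Put
$$G(x,y)=\nu\big(c<\min\{x,y\},\ c'\ge\max\{x,y\}\big).$$
Then $G(x,y)\le G(x,x)$, and admissibility gives
$$\nu(c<x,\ c'\ge y)=(x^+-y^+)^++G(x,y). \tag{8}$$

In our model, $n$ times the law of $(c(e),c'(e))$ converges weakly, on each set where $\min\{c,c'\}$ is at most a given number, to an admissible $\nu$. On $\{c<\infty\}$ this is the distribution of $(c,|c+\xi|)$ with $c$ Lebesgue distributed. Direct integration gives
$$G(x,y)=\int_0^\infty T(s)\,\mathbf 1\{|x-y|<s<x+y\}\,ds. \tag{9}$$
In particular,
$$G(x,y)\le\varepsilon(1+2x^+). \tag{10}$$

For the rest of this section $\nu$ is any admissible measure. Let $(X,Y)$ be an exchangeable pair whose marginals have density $\rho$, and let $Z$ be independent of it. Take a Poisson process $(c_i,c_i')$ of intensity $\nu$ and independent copies $(X_i,Y_i)$ of the pair. With $\min^{[2]}$ denoting the second smallest value, define
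$$\hat X=\min\nolimits^{[2]}_i(c_i-X_i),\qquad\hat Y=\min\nolimits^{[2]}_i(c_i'-Y_i). \tag{11}$$
The number of values $c_i-X_i$ below $t$ is Poisson with mean $S(t)$. So $(\hat X,\hat Y)$ is again exchangeable with marginal density $\rho$.

For $\lambda\ge0$ put
$$d_\lambda(t)=\mathbf P(Y<t\le X-\lambda),\qquad B_\lambda(t)=\int_{-t}^\infty d_\lambda,\qquad A_\lambda(t)=\mathbf E\,\nu(c<t+X,\ c'\ge t+\lambda+Y).$$
Let $\hat d_\lambda$ be the analogue of $d_\lambda$ for $(\hat X,\hat Y)$. Clearly $A_\lambda\le S$. By (8),
$$A_\lambda(t)=B_\lambda(t+\lambda)+\mathbf E\,G(t+X,\ t+\lambda+Y). \tag{12}$$
Below, $A$ stands for $A_\lambda(t)$, and a subscript $+$ means evaluation at $t+\lambda$ instead of $t$.

**Lemma 1.** We have $\hat d_\lambda=Aq_+-R_\lambda$, where
$$R_\lambda=e^{-S_+}\Big[(1+S_+)(A-1+e^{-A})-A\big(1-(1+A)e^{-A}\big)+(S_+-S)Ae^{-A}\Big]\ge0. \tag{13}$$
Define
$$\gamma(\lambda)=\mathbf E\,G(Z+X-\lambda,\ Z+Y),\qquad \Lambda(\lambda)=\int Aq_+(h_+-h)+\int R_\lambda h .$$
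Then the following balance identity holds:
$$\int\hat d_\lambda h=\int d_\lambda h+\gamma(\lambda)-\Lambda(\lambda). \tag{14}$$
Finally, if $\Lambda(0)\to0$ along a sequence of measures and pairs, then $\mathbf E|\hat X-\hat Y|\to0$.

**Proof.** Consider the conditions $c_i-X_i<t$ and $c_i'-Y_i<t+\lambda$. The numbers of indices satisfying only the first, both, and only the second are independent Poisson variables. Their means are $A$, $S-A$ and $A^*=A+S_+-S$.

By exchangeability, $\hat d_\lambda(t)$ is the probability that the first condition holds at least twice and the second at most once. Hence
$$\hat d_\lambda=e^{-S_+}\Big[(S-A)(1-e^{-A})+(1+A^*)\big(1-(1+A)e^{-A}\big)\Big],$$
which rearranges to the stated formula. Since $1-(1+A)e^{-A}\le A-1+e^{-A}$ and $A\le S_+$, we get
$$R_\lambda\ge e^{-S_+}(A-1+e^{-A})\ge0 .$$

Integrate (12) against $\rho_+=q_+h_+$. As $\int B_\lambda\rho=\int d_\lambda h$, this gives
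$$\int Aq_+h_+=\int d_\lambda h+\gamma(\lambda).$$
Together with $\hat d_\lambda=Aq_+-R_\lambda$, this is (14).

If $\Lambda(0)\to0$, the lower bound on $R_0$ shows that $A_0\to0$ in measure on bounded intervals. Then $\mathbf E(\hat X-\hat Y)^+=\int\hat d_0\le\int A_0q\to0$, since $A_0q\le Sq$ and $Sq$ is integrable. □

Let $\mathcal T$ be the infinite tree with root $o$ in which the weight pairs on the edges from each vertex to its children form an independent Poisson process of intensity $\nu$. We use three standard facts [3, 5].

- If the weight pairs on $K_n$ are independent and $n$ times their common law converges to $\nu$ as above, then $K_n$ with a uniform root converges locally to $\mathcal T$.
- Any local limit, also with additional edge marks, obeys the mass transport principle. That is, for a nonnegative rule not depending on the root, the expected masses sent and received by $o$ are equal.
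- Consequently, a property that holds almost surely at $o$ holds almost surely at all vertices.

**Proposition 3.** There are variables $X(w\to v)$ on the directed edges of $\mathcal T$ such that
$$X(v\to w)=\min\nolimits^{[2]}_{u\sim v,\ u\ne w}\big(c(uv)-X(u\to v)\big).$$
Each $X(w\to v)$ is the same measurable function of the $c$-weighted component of $w$ in $\mathcal T-vw$. Applied to $\mathcal T$ itself, this function has density $\rho$.

**Proof.** We use Theorem 11(c) of Aldous and Bandyopadhyay [2]. Run two copies of a tree recursion with the same weights, starting from independent stationary values. If their joint law converges to the diagonal, then the stationary root value is a measurable function of the weights.

So iterate (11) with $c'=c$. Then $\gamma=0$, and by (14) the successive values of $\Lambda(0)$ have a finite sum. Lemma 1 gives the required convergence. By the Palm property of Poisson processes, the recursion then holds on all edges leaving $o$, and hence everywhere. □

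Define $Y(w\to v)$ in the same way from $c'$. From now on, $(X,Y)$ denotes the values of the two functions on $\mathcal T$. This pair is exchangeable and its law is fixed by (11). Thus (14) becomes
$$\gamma(\lambda)=\Lambda(\lambda),\qquad\lambda\ge0. \tag{15}$$

**Proposition 4.** Suppose the independent weight pairs on $K_n$ have limit $\nu$, and both $c$ and $c'$ satisfy the hypothesis of Wästlund's theorem. Then $|H\setminus H'|/n$ converges in probability to
$$\delta=\tfrac12\,\mathbf E\,\nu(c<X+X',\ c'\ge Y+Y'), \tag{16}$$
where $(X',Y')$ is an independent copy of $(X,Y)$.

**Proof.** Pass to a subsequence along which $K_n$, marked by $H$ and $H'$, converges locally. Keep the same names for the limit marks. By Wästlund's theorem the weights of the tour edges at a uniform vertex are tight. So $H$ is a 2-regular subgraph of $\mathcal T$. By truncation, its expected weight at $o$ is at most $2L$. We show that $H$ equals
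$$F=\{vw:\ c(vw)<X(v\to w)+X(w\to v)\}.$$

Rank the neighbours $w$ of $v$ by the values $c(vw)-X(w\to v)$, and denote these values by $a_1(v)<a_2(v)<\cdots$. Then $X(v\to w)=a_3(v)$ if $w$ has rank 1 or 2, and $X(v\to w)=a_2(v)$ otherwise. So $F$ joins each vertex to exactly its first two neighbours. By the Palm property and (1), the expected weight of $F$ at $o$ is $\int_0^\infty s\,\mathbf P(X+Z>s)\,ds=2L$.

If $vw\in F$, then $c(vw)\le a_2(v)+a_3(w)$, with equality only if $w$ has rank 2 at $v$. If $vw\notin F$, then $c(vw)\ge a_3(v)+a_2(w)$, with equality only if $w$ has rank 3 at $v$. Introduce the penalties
$$p(v)=-\tfrac12\big(a_2(v)+a_3(v)\big),\qquad c^p(vw)=c(vw)+p(v)+p(w).$$
Averaging the inequalities over the two ends of an edge shows that $c^p\le0$ on $F$ and $c^p\ge0$ off $F$. If $c^p(vw)=0$, then each end has rank 2 or 3 at the other, and the gap $a_3-a_2$ is the same at $v$ and $w$.

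By mass transport, the penalties add $4\,\mathbf Ep(o)$ to the expected weight at $o$ of both $H$ and $F$. This expectation is finite, as $a_2(o)$ and $a_3(o)$ have exponential tails. Therefore
$$\mathbf E\sum_{ow\in H\triangle F}|c^p(ow)|\le2L-2L=0 ,$$
and $c^p$ vanishes on $H\triangle F$.

Suppose $ov_1\in H\triangle F$. As both subgraphs are 2-regular, this edge extends to an infinite path $o,v_1,v_2,\dots$ in $H\triangle F$. Let $b_1(v)<b_2(v)<\cdots$ be the ranked values at $v$ coming from its children only. The two path neighbours of $v_j$ have ranks 2 and 3. So $v_{j+1}$ is the second child of $v_j$, and
$$b_3(v_j)-b_1(v_j)\ge a_3(v_j)-a_2(v_j)=a_3(o)-a_2(o)>0\qquad\text{for all }j. \tag{17}$$

Now follow second children from any given child of $o$. Condition on the values $b_i$ at $v_1,\dots,v_j$. By Poisson marking, the subtree at $v_{j+1}$ is then a copy of $\mathcal T$ conditioned on $b_2(v_{j+1})>-b_2(v_j)$. In particular, $b_2(v_j)\ge0$ for infinitely many $j$.

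Fix $\eta>0$. At each such $j$, the event $0<b_1(v_{j+1})<b_3(v_{j+1})<\eta$ has conditional probability at least its unconditional probability, which is positive. By the conditional Borel–Cantelli lemma it eventually occurs. So (17) has probability zero, and $H=F$.

The same argument applies to $H'$. By the Palm property, the expected number of edges of $H\setminus H'$ at $o$ is $2\delta$. This proves convergence of the means.

In the limit this bounded count is a function of the weights alone. It can therefore be approximated in $L^1$ by bounded continuous functions of a finite weighted neighbourhood. Averages of such functions over $K_n$ have vanishing variance, because two uniform vertices have asymptotically independent neighbourhoods. This gives convergence in probability. □

## 4. Computing the response to small errors

Consider any sequence of admissible measures satisfying (10) with positive numbers $\varepsilon\to0$. Put
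$$D=X-Y,\qquad M=\tfrac12(X+Y),\qquad m(\lambda)=\mathbf E(D-\lambda)^+=\int d_\lambda,\qquad\mu=m(0)+\varepsilon .$$
The variable $D$ is symmetric, and $y_D(x)=|x|+2m(|x|)$. From (1), (10) and (12),
$$0\le A_\lambda(t)-B_\lambda(t+\lambda)\le\varepsilon(1+2S(t)),\qquad A_\lambda\le\mu(1+2S),\qquad\gamma(\lambda)\le5\varepsilon. \tag{18}$$

**Lemma 2.** We have $\mu\to0$. For $0\le\lambda\le1$,
$$\gamma(\lambda)=\int\Big[\tfrac12fhA_\lambda^2+\lambda\big(qh'+e^{-S}h^2\big)A_\lambda\Big]+O\big(\mu(\mu+\lambda)^2\big). \tag{19}$$
In particular, $\gamma(\lambda)\lesssim\mu(\mu+\lambda)$ in this range.

**Proof.** By (15) and (18), $\Lambda(0)\le5\varepsilon$. So $\mu\to0$ by Lemma 1.

Expanding (13) and using (18), we get
$$R_\lambda=\tfrac12fA^2+\lambda he^{-S}A+O\big(\mu(\mu+\lambda)^2(1+S)^4e^{-S}\big).$$
The function $(1+S)^4e^{-S}h$ is integrable, because $h=S'$. Similarly,
$$Aq_+(h_+-h)=\lambda Aqh'+O\big(\mu\lambda^2(1+S)(q_++h')\big),$$
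and $(1+S)(q_++h')$ has bounded integral. Insert both expansions in $\gamma=\Lambda$. □

The next lemma says that the small difference $D$ becomes independent of the position $M$. Let $\tilde D$ have the law of $D$ under the probability measure reweighted by $h(M)/\mathbf Eh(M)$. It is symmetric, and $\mathbf Eh(M)\to\beta$.

**Lemma 3.** Suppose that $\varepsilon=o(\mu)$. Then the following hold, uniformly in $\lambda\ge0$.

(a) $\mathbf E[(D-\lambda)^+w(M)]=m(\lambda)\,\mathbf Ew(X)+o(\mu)$ for each fixed bounded nondecreasing Lipschitz function $w$. In particular, $\sup|y_{\tilde D}-y_D|=o(\mu)$.

(b) $\gamma(\lambda)=\kappa\,m(\lambda)\big(m(\lambda)+\lambda\big)+o\big(\mu(\mu+\lambda)\big)$.

(c) The number (16) satisfies $\delta=\frac\beta4\langle D\rangle+o(\mu)$.

**Proof.** *Step 1 (Large differences).* Fix $\lambda=\eta>0$. By (15) and (18),
$$\int A_\eta\, q_+(h_+-h)\le5\varepsilon=o(\mu).$$
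The weight here is positive, so $A_\eta/\mu\to0$ in measure on bounded intervals. Since $A_\eta/\mu\le1+2S$, dominated convergence gives
$$m(\eta)\le\int A_\eta q_+=o(\mu). \tag{20}$$
We have $\mathbf E[|D|\min\{|D|,1\}]\le4\eta\mu+4m(\eta)$ for every $\eta$. Hence
$$\mathbf E\big[|D|\min\{|D|,1\}\big]=o(\mu). \tag{21}$$

To prove an estimate uniformly in $\lambda$, it suffices to prove it along sequences in which $\lambda$ either stays away from zero or tends to zero.

*Step 2 (The shape of $B_\lambda$).* We claim that, uniformly in $\lambda$,
$$\sup_t|B_\lambda(t)-m(\lambda)h(t)|=o(\mu). \tag{22}$$
If $\lambda$ stays away from zero, this follows from (20), as $0\le B_\lambda\le m(\lambda)$.

Let $\lambda\to0$. Since $d_\lambda=Aq_+-R_\lambda$,
$$\int|d_\lambda-B_\lambda q|\le\int A|q_+-q|+\int|A-B_\lambda|\,q+\int R_\lambda .$$
The first term is $o(\mu)$ by (18). We have $d_\lambda\le Aq_+\lesssim\mu$, so (18) also gives
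$$|A-B_\lambda|\lesssim\varepsilon(1+S)+\lambda\mu. \tag{23}$$
Thus the second term is $o(\mu)$. For the third, (13) and (18) give
$$R_\lambda/\mu\le(1+2S)\,f\,(A+\lambda h_+).$$
This tends to zero pointwise. It is dominated by the integrable function $(1+2S)f\,(S+h(\cdot+1))$, so the third term is $o(\mu)$ too.

Define $(PB)(t)=\int_{-t}^\infty Bq$. We have shown that $\sup|B_\lambda-PB_\lambda|=o(\mu)$. As $q$ is integrable, $P$ is a compact operator on $C[-\infty,\infty]$. Thus $I-P$ has closed range, and the distance of any $B$ from its kernel is $O(\sup|B-PB|)$.

A function in the kernel satisfies $B'(t)=q(-t)B(-t)$. This is a linear differential system for $(B(t),B(-t))$, so $B$ is determined by $B(0)$. Since $Ph=h$, the kernel is spanned by $h$. Hence $B_\lambda$ is within $o(\mu)$ of a multiple of $h$. Evaluation at $t=\infty$ identifies the multiple and proves (22).

*Step 3 (Proof of (a)).* By (21), the left side of (a) differs by $o(\mu)$ from
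$$\mathbf E\Big[\mathbf 1\{D>\lambda\}\int_Y^{X-\lambda}w\Big]=\int d_\lambda w=w(-\infty)m(\lambda)+\int B_\lambda(-t)\,dw(t).$$
By (22), this is $m(\lambda)\mathbf Ew(X)+o(\mu)$. Taking $w=h$ gives the assertion about $\tilde D$.

*Step 4 (Proof of (b)).* If $\lambda$ stays away from zero, use (18) and (20). If $\lambda\to0$, then (22) and (23) give $A_\lambda=m(\lambda)h+o(\mu)(1+S)$. Substitute this in (19).

The coefficient of $m(\lambda)^2$ is $\kappa$. Since $q'=(1-S)e^{-S}h$, integration by parts shows that the coefficient of $\lambda m(\lambda)$ is
$$\int qhh'+\int e^{-S}h^3=\tfrac12\int(S-1)e^{-S}h^3+\int e^{-S}h^3=\kappa .$$

*Step 5 (Proof of (c)).* By (8), (10) and (16),
$$2\delta=\mathbf E\big((X+X')^+-(Y+Y')^+\big)^++O(\varepsilon).$$
Condition on $(X',Y')$. If $Y'\ge X'$, the conditional expectation is $B_{Y'-X'}(Y')$. Otherwise, by $a^+=a+(-a)^+$ and exchangeability, it is $S(X')-S(Y')+B_{X'-Y'}(X')$.

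Using (21), (22) and the symmetry of $\tilde D$, we obtain
$$2\delta=\mathbf E\big[(m(|D|)+D^+)\,h(M)\big]+o(\mu)=\tfrac\beta2\,\mathbf E\,y_D(\tilde D)+o(\mu).$$
Finally, $\mathbf E\,y_D(\tilde D)=\mathbf E\,y_{\tilde D}(D)=\langle D\rangle+o(\mu)$ by (a). □

**Proof of Theorem 1.** The limit $\delta(\xi)$ exists by Proposition 4. Take any sequence of error laws with $\varepsilon\to0$.

*Step 1 (A lower bound on $\mu$).* Averaging (9) over $Z$ gives
$$\gamma(\lambda)=\mathbf E\int_{|D-\lambda|}^\infty T(s)\,f\Big(\frac{s+\lambda}2-M\Big)\,ds. \tag{24}$$
By symmetry and Markov's inequality, there is an absolute constant $C_0$ such that
$$\mathbf P\big(0\le D\le8\mu,\ |X|\le C_0,\ |Y|\le C_0\big)\ge\tfrac14. \tag{25}$$
On this event, the factor $f$ in (24) is bounded below for $s,\lambda\le1$. Also, the set of $\lambda\in[0,9\mu]$ with $|D-\lambda|<s$ has measure at least $\min\{s,\mu\}$. So Lemma 2 gives
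$$\int_0^1\min\{s,\mu\}\,T(s)\,ds\lesssim\int_0^{9\mu}\gamma\lesssim\mu^3. \tag{26}$$
Splitting $\int_0^1T$ at $\mu^{3/2}$, we get $\varepsilon\lesssim\mu^{3/2}$. Thus Lemma 3 applies, and $y_D(0)\sim2\mu$. From (26) we also get $T(\eta)\lesssim\mu^2/\eta$ for $2\mu\le\eta\le1$.

*Step 2 (The effective error).* We claim that, uniformly in $\lambda\ge0$,
$$\gamma(\lambda)=\beta\,\mathbf E\,\psi(|\tilde D-\lambda|)+o\big(\mu(\mu+\lambda)\big). \tag{27}$$
Both main terms are $O(\varepsilon)$, which settles the case of $\lambda$ away from zero. Let $\lambda\to0$. We compare (24) with
$$\mathbf Eh(M)\cdot\mathbf E\,\psi(|\tilde D-\lambda|)=\mathbf E\int_{|D-\lambda|}^\infty T(s)\,\omega(s)\,f(-M)\,ds .$$

Fix a small $\eta>0$. For $s\le\eta$ the two integrands agree up to a factor $1+O(\eta+\lambda)$, because $\log f$ and $\omega$ are Lipschitz and $\omega(0)=1$. By Lemma 2, these parts differ by $O\big((\eta+\lambda)\mu(\mu+\lambda)\big)$.

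For $s>\eta$, the expected coefficient of $T(s)$ in each integral tends to $\beta\omega(s)$, since $D\to0$ in probability. Both coefficients are bounded by a fixed exponentially decaying function of $s$. So these parts differ by $T(\eta)\cdot o(1)=o(\mu^2)$.

Letting $\eta\to0$ and using $\mathbf Eh(M)\to\beta$ proves (27).

*Step 3 (The equation).* By Lemma 3(a),
$$y_{\tilde D}(\lambda)^2-\lambda^2=4m(\lambda)\big(m(\lambda)+\lambda\big)+o\big(\mu(\mu+\lambda)\big).$$
Combine this with (2), (27), Lemma 3(b) and $K=\kappa/(2\beta)$. It follows that the even function $y_{\tilde D}$ satisfies (4) with error $o(\mu(\mu+|x|))$, uniformly in $x$.

Since $y_{\tilde D}(x)\gtrsim\mu+|x|$, inequality (5) gives $\sup|y_{\tilde D}-y|=o(\mu)$. Hence $y(0)\sim2\mu$ and $\langle D_\xi\rangle\asymp\mu$. By (3) and Lemma 3,
$$\delta=\tfrac\beta4\langle D_\xi\rangle+o(\mu).$$
This is (6), and it also shows that $\delta\asymp\mu$.

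*Step 4 (The order of magnitude).* For $0<a\le1$,
$$\Phi(a)\asymp\int_0^1\min\{s,a\}\,T(s)\,ds\asymp\int_0^\infty\min\{s,a\}\,T(s)\omega(s)\,ds .$$
So (26) says that $\Phi(\mu)\lesssim\mu^3$. For the other direction, put $a=y(0)$ and integrate (4) over $|x|\le a/2$. Using (2) and $y\ge a$, we get
$$\tfrac34Ka^3\le2\int_0^\infty\min\{2s,a\}\,T(s)\omega(s)\,ds\lesssim\Phi(a).$$
Since $\Phi(r)/r$ is nonincreasing, the two inequalities give $r(\xi)\lesssim\mu$ and $a\lesssim r(\xi)$. Thus $\delta\asymp r(\xi)$. The remaining bounds in (7) follow from $\varepsilon\lesssim\mu^{3/2}$ and $\Phi(r)\le\varepsilon r$. □

## 5. Particular error laws and conclusions

For errors of finite variance, (4) turns into
$$U''=U^2-x^2,\qquad U\ge|x|,\qquad U(x)-|x|\to0\ \text{ as }|x|\to\infty. \tag{28}$$
Up to a change of variables, this is the equation of a reaction front studied by Gálfi and Rácz [9]. It has at most one solution. Indeed, the difference $w$ of two solutions satisfies $w''=(U_1+U_2)w$, so $w^2$ is convex and vanishes at infinity. Existence will follow from the proof of Corollary 1(i). Put
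$$J=\int\big(1-U'(x)^2\big)\,dx .$$

**Lemma 4.** Let $D_j$ be symmetric variables with $\mathbf E|D_j|$ bounded. Suppose every locally uniform subsequential limit of $y_{D_j}$ satisfies $U''=U^2-x^2$ in the sense of distributions. Then (28) has a solution, and $\langle D_j\rangle\to J/2\in(0,\infty)$.

**Proof.** Subsequential limits exist, because the functions are 1-Lipschitz and bounded at $0$. For any limit, $U-|x|$ is nonnegative and nonincreasing on $[0,\infty)$. Also $\int(U^2-x^2)=\int U''\le2$. So $U$ solves (28).

As in Proposition 2, $U=y_{D_\infty}$ for a symmetric integrable $D_\infty$. This variable is not zero, since $|x|$ does not solve (28). The functions $y_{D_j}-|x|$ are nonnegative and nonincreasing on $[0,\infty)$, so the convergence is uniform on $\mathbf R$. Now apply (3). □

**Corollary 1.** Let $g$ be a fixed symmetric real random variable. The following hold as $\sigma\to0$ or $\theta\to0$.

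(i) If $\xi=\sigma g$ and $\mathbf Eg^2=1$, then
$$\delta\sim\frac{\beta J}8\Big(\frac\beta\kappa\Big)^{1/3}\sigma^{2/3}.$$

(ii) If each weight is redrawn independently with probability $\theta$, then
$$\delta\sim\frac{\pi\beta}{\sqrt{8\kappa}}\ \theta^{1/2}.$$

(iii) If $\xi=\sigma g$ and $\mathbf P(|g|>s)$ has order $s^{-\alpha}$ as $s\to\infty$, then $\delta$ has order
$$\sigma^{\alpha/(1+\alpha)}\quad(1<\alpha<2),\qquad\sqrt{\sigma\log(1/\sigma)}\quad(\alpha=1),\qquad\sigma^{\alpha/2}\quad(0<\alpha<1),$$
with constants depending on the law of $g$.

**Proof.** (i) Put $\ell=(\sigma^2/2K)^{1/3}$ and $U_\sigma(x)=y(\ell x)/\ell$. We have $y(0)\asymp r(\xi)\le\sigma^{2/3}$, so $U_\sigma(0)$ is bounded. By (2) and (4),
$$U_\sigma^2-x^2=U_\sigma''*k,\qquad k(z)=\frac{\psi(\ell|z|)}{K\ell^2}.$$
The kernel $k$ is nonnegative. Its mass is $\mathbf E\zeta^2/\sigma^2$, which tends to $1$ by dominated convergence. Its mass outside $[-\eta,\eta]$ is at most $2\,\mathbf E((g-\eta\ell/\sigma)^+)^2$, which tends to $0$. So Lemma 4 applies to $D_\xi/\ell$, and (6) gives the result.

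(ii) Here $T\equiv\theta/2$, and $\mathbf E|\zeta|=4\theta/\beta$ by (1). Put $\ell^2=\mathbf E|\zeta|/K=8\theta/\kappa$. By (2) and (4),
$$\frac{y(\ell x)^2}{\ell^2}-x^2=\frac{\mathbf E\,\psi(|D_\xi-\ell x|)}{\psi(0)} .$$
The function $\psi/\psi(0)$ is continuous and does not depend on $\theta$. Also $\mathbf E|D_\xi|\le\ell\to0$ by Proposition 2. So $y(\ell x)/\ell\to\sqrt{1+x^2}$, and the convergence is uniform as in Lemma 4. By (3),
$$\frac{\langle D_\xi\rangle}{\ell}\to\frac12\int\frac{dx}{1+x^2}=\frac\pi2 .$$
Now use (6).

(iii) For $\sigma\le r\le1/2$, the order of $\Phi(r)$ in the three cases is $\sigma^\alpha r^{2-\alpha}$, $\sigma r\log(1/r)$ and $\sigma^\alpha r$ respectively. Apply (7). □

The method also covers relative errors, for which no reflection is needed.

**Theorem 2.** Let the weights $c(e)$ be as in section 2, and let $c'(e)=c(e)\exp(\sigma g(e))$ with independent standard normal variables $g(e)$. Then $|H\setminus H'|/n$ converges in probability to a constant $\delta$, and as $\sigma\to0$,
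$$\delta\sim\frac{\beta J}8\Big(\frac{4L}\kappa\Big)^{1/3}\sigma^{2/3}.$$

**Proof.** A common factor does not affect $H'$. So take $c'=c\,\Xi$ with $\Xi=\exp(\sigma g+\sigma^2/2)$. Then $\mathbf E\,\Xi^{-1}=1$, and $c'$ satisfies the hypothesis of Wästlund's theorem. The limit measure $\nu$ has density proportional to
$$(cc')^{-1/2}\exp\big(-\log^2(c'/c)/2\sigma^2\big),$$
so it is admissible. Proposition 4 gives the limit $\delta$.

For $0<x\le y$ we have $G(x,y)=\mathbf E(x-y/\Xi)^+$. Thus (10) holds with $\varepsilon=\sigma$ when $\sigma\le1$.

Put $k_\sigma(z)=G(1+\sigma z,1)/\sigma$. Pointwise, $k_\sigma(z)\to\mathbf E(g-|z|)^+$. Moreover,
$$\int k_\sigma=\frac{\mathbf E\big((1-\Xi^{-1})^+\big)^2+\mathbf E\big[\Xi^{-1}((\Xi-1)^+)^2\big]}{2\sigma^2}\to\frac12=\int\mathbf E(g-|z|)^+\,dz .$$
So the convergence holds in $L^1$ by Scheffé's lemma.

Let $V=Z+Y$. Since $G$ is homogeneous of degree one, every bounded measurable $\varphi$ supported in $[0,\infty)$ satisfies
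$$\int_0^\infty\varphi\gamma=\sigma^2\,\mathbf E\Big[(V^+)^2\int\varphi(D-\sigma Vz)\,k_\sigma(z)\,dz\Big]. \tag{29}$$

Take $\varphi=\mathbf 1_{[0,9\mu]}$. Restrict the right side to the event in (25), to $1\le V\le2$, and to $-\frac12\le z\le0$. With Lemma 2 this gives $\sigma^2\lesssim\mu^3$, so Lemma 3 applies. Conversely, Lemma 3(b) and $m(\lambda)\ge m(0)-\lambda$ give $\mu^3\lesssim\int_0^\mu\gamma$, and this integral is $O(\sigma^2)$ by (29). Hence
$$\mu\asymp\ell:=(4L\sigma^2/\kappa)^{1/3}.$$

Let $U$ be a subsequential limit of $y_{D/\ell}$. Along the subsequence, $D/\ell$ converges in law to $U''/2$. Let $\varphi$ be smooth with compact support in $(0,\infty)$. Since $\sigma=o(\ell)$, formula (29) gives
$$\int_0^\infty\varphi(\lambda/\ell)\gamma(\lambda)\,d\lambda=\tfrac12\sigma^2\,\mathbf E\big[\varphi(D/\ell)\,w(Y)\big]+o(\sigma^2),\qquad w(t)=\mathbf E\big((Z+t)^+\big)^2 .$$

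Write $\varphi(x)=\int_0^\infty\varphi''(s)(x-s)^+\,ds$ and apply Lemma 3(a) to truncations of $w$. We may replace $M$ by $Y$, as $\mathbf E|D|\to0$. The truncation can be removed because $\varphi$ is bounded and $Y$ has a fixed law with $\mathbf Ew(Y)=4L$, by (1). So the right side equals
$$2L\sigma^2\,\mathbf E\varphi(D/\ell)+o(\sigma^2)=L\sigma^2\int\varphi\,U''+o(\sigma^2).$$
By Lemma 3(b), the left side equals $L\sigma^2\int\varphi\,(U^2-x^2)+o(\sigma^2)$. Thus $U''=U^2-x^2$ on $(0,\infty)$, and by symmetry also on $(-\infty,0)$.

Suppose $U''$ had an atom at $0$. Then for every $\eta>0$, the probability of $0\le D\le\eta\ell$ would eventually exceed a positive constant independent of $\eta$. Restricting (29) as before, with a suitable $C_0$, would give
$$\sigma^2\le C\int_0^{2\eta\ell}\gamma\le C'\eta\ell^3,$$
where $C$ and $C'$ do not depend on $\eta\le 1$. This is false for small $\eta$.

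So Lemma 4 applies to $D/\ell$, and Lemma 3(c) completes the proof. □

Proposition 1 and (7) show how much single-edge analysis misses in this model. Under the errors of Theorem 1, an expected proportion $O(\varepsilon)$ of the tour edges leave their tolerance intervals, while a proportion at least of order $\varepsilon^{2/3}$ leave the tour. For small errors, therefore, almost all discarded edges are still within their own tolerances.

In all our asymptotic results, $n$ tends to infinity before the errors shrink. They do not cover errors that decrease with $n$, dependent errors, or Euclidean instances.
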